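# Limits of Estimating the Source-guided Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The *source-guided discrepancy (S-disc)* of Kuroki et al. (2019) compares two domains through the true risk minimizer of the source. It is never larger than the classical discrepancy, $\mathcal X$-disc, and it has an $n^{-1/2}$ convergence guarantee. That guarantee concerns a statistic that is given the true minimizer. This paper determines what is possible from data alone. For every infinite symmetric class of finite VC dimension, the minimax error tends to exactly $1/4$ on noise-free sources, and the best approximation factor is exactly $2$. For every symmetric VC class, the limiting error equals, up to absolute constants, the largest amount by which S-disc can improve on $\mathcal X$-disc. Hence S-disc can be estimated uniformly only when it coincides with $\mathcal X$-disc. Finally, for linear classifiers no estimator is even pointwise consistent. When the optimal source risk is at most $\eta>0$, the exact asymptotic error is $\min\{1/4+\eta,1/2\}$.

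## Introduction

In unsupervised domain adaptation, a classifier trained on a labeled source is applied to a target for which no labels are available. A discrepancy measure is meant to tell us whether this is safe. To do so, it must both bound the target error and be estimable from samples.

Kuroki et al. (2019) obtained S-disc from the discrepancy of Mansour, Mohri, and Rostamizadeh (2009) by fixing one of its two hypotheses to the source risk minimizer $h_{\mathrm S}^*$. This tightens the generalization bound. Their Theorem 4 and Corollary 6 suggest that it costs nothing statistically, since the empirical S-disc converges at the usual distribution-free rate. However, the empirical S-disc in those results still contains $h_{\mathrm S}^*$. Their algorithm substitutes a learned classifier, and this step is not analyzed.

We ask how far the guarantee can be extended to that algorithm, or to any other that sees only data. The contributions are the following.

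- For every infinite symmetric VC class, we prove that any estimator has worst-case error at least $1/4$ at every sample size, even without label noise (Theorem 6).
- For every symmetric VC class, we prove that the error is at least an absolute constant times the largest gap between $\mathcal X$-disc and S-disc (Theorem 7). This identifies exactly the classes for which the guarantee extends (Corollary 8).
- For linear classifiers, we construct for each estimator a *fixed* pair of domains, with a unique source minimizer, on which it fails to converge (Theorem 9).
- We give an estimator that attains the constants in Theorems 6 and 9 (Algorithm 1).

## Problem Setting and Notation

Let $\mathcal H$ be a class of functions $\mathcal X\to\{+1,-1\}$ with VC dimension $v<\infty$ and the usual measurability properties. As in the estimation algorithm of Kuroki et al., $\mathcal H$ is *symmetric*, meaning $\mathcal H=-\mathcal H$, and the loss is the 0-1 loss. For $\mathrm D\in\{\mathrm S,\mathrm T\}$ we write $R_{\mathrm D}(h,h')=P_{\mathrm D}(h\ne h')$, and $\widehat R_{\mathrm D}$ for its empirical version.

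An *instance* is a triple $(P_{\mathrm S},f_{\mathrm S},P_{\mathrm T})$, where $f_{\mathrm S}$ is the source labeling function. An *estimator* is any possibly randomized function of the following independent data:

- $n_{\mathrm S}$ points from $P_{\mathrm S}$, labeled by $f_{\mathrm S}$;
- $n_{\mathrm T}$ unlabeled points from $P_{\mathrm T}$.

For distributions $P,Q$ and a *guide* $g\in\mathcal H$, put
$$\varsigma_{P,Q}(g)=\sup_{h\in\mathcal H}\,\lvert Q(h\ne g)-P(h\ne g)\rvert .$$
By symmetry the absolute value may be dropped. As in Theorem 2 of Kuroki et al., this gives
$$1-\varsigma_{P,Q}(g)=\inf_{h\in\mathcal H}\,[P(h\ne g)+Q(h\ne -g)].\tag{1}$$
We omit the subscripts when $(P,Q)=(P_{\mathrm S},P_{\mathrm T})$. S-disc and $\mathcal X$-disc are
$$\varsigma=\varsigma(h_{\mathrm S}^*),\qquad \mathrm{disc}=\sup_{g\in\mathcal H}\varsigma(g),$$
where $h_{\mathrm S}^*$ minimizes $R_{\mathrm S}(\cdot,f_{\mathrm S})$ over $\mathcal H$.

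An instance is *identifiable* if a minimizer exists and any two minimizers agree almost surely in both domains. We consider only identifiable instances, so $\varsigma$ is never ambiguous. Let $\mathcal I_\eta$ be the set of those whose optimal source risk $\eta_{\mathrm S}=R_{\mathrm S}(h_{\mathrm S}^*,f_{\mathrm S})$ is at most $\eta$. Instances in $\mathcal I_0$ are called *noise-free*.

Let $\widehat\varepsilon$ be the largest deviation of $\widehat R_{\mathrm S}(h,h')$, $\widehat R_{\mathrm T}(h,h')$ or $\widehat R_{\mathrm S}(h,f_{\mathrm S})$ from its mean, over $h,h'\in\mathcal H$. The standard VC bound (see Devroye and Lugosi 2001) states that, for an absolute constant $C$,
$$\mathbb E\,\widehat\varepsilon\le\varepsilon_n:=C\sqrt v\,\bigl(n_{\mathrm S}^{-1/2}+n_{\mathrm T}^{-1/2}\bigr).\tag{2}$$

## Related Work

The measures of Ben-David et al. (2007) and Mansour et al. (2009) use no labels, so uniform convergence suffices to estimate them. The same holds when the guide is a *given* classifier. This is the case for the disparity discrepancy of Zhang et al. (2019) and for the discrepancy tested by Chandrasekaran et al. (2024). Zhang et al. (2020) restrict the supremum to hypotheses of small source risk. They also give an example with thresholds in which a guided discrepancy is half of $\mathcal X$-disc.

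The closest work is that of Lee et al. (2019). They observe experimentally that S-disc is overestimated for deep models, and they propose another measure involving true risk minimizers. Their deviation bound keeps the target distance between the learned and true minimizers as an additive term. We know of no earlier lower bound for estimating S-disc, and of no result on whether it can be estimated consistently from data.

Several of our tools are classical. Lemma 3 is Le Cam's two-point method, with little source mass placed where the target lies, as in lower bounds for adaptation itself (Ben-David and Urner 2012). The proof of Theorem 6 starts from the fact that large set systems contain singletons or thresholds (Balogh and Bollobás 2005), and uses indiscernible sequences as in model theory (see Simon 2015). The diagonal argument for Theorem 9 is in the tradition of Le Cam and Schwartz (1960) and Devroye (1982).

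## Minimax Error of S-disc

We first define the estimation error and reduce it to a combinatorial property of $\mathcal H$.

**Definition 1** (Minimax error). For given sample sizes,
$$\mathcal E_\eta=\inf_{\widehat\varsigma}\ \sup_{\mathcal I_\eta}\ \mathbb E\,\lvert\widehat\varsigma-\varsigma\rvert,$$
where the infimum is over all estimators.

**Definition 2** (Advantage and hidden gap). The *advantage* $\Delta$ of $\mathcal H$ is the supremum of
$$\varsigma_{P,Q}(g')-\varsigma_{P,Q}(g)$$
over finitely supported $P,Q$ and $g,g'\in\mathcal H$. The *hidden gap* $\Gamma$ is the same supremum under the constraint $P(g\ne g')=0$.

By (2), allowing arbitrary $P,Q$ does not change $\Delta$. Thus $\Delta$ is the largest amount by which S-disc can improve on $\mathcal X$-disc.

**Lemma 3.** For all sample sizes, $\mathcal E_0\ge\Gamma/2$. This holds even if the estimator knows $P_{\mathrm S}$ and $P_{\mathrm T}$.

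*Proof.* Take $P,Q,g,g'$ as in the definition of $\Gamma$, with gap $\gamma>0$. Let $P_{\mathrm S}=(1-t)P+tQ$ and $P_{\mathrm T}=Q$, and label the source by $g$ or by $g'$. Both instances lie in $\mathcal I_0$, because $P_{\mathrm T}\ll P_{\mathrm S}$. Their S-discs are $(1-t)\varsigma_{P,Q}(g)$ and $(1-t)\varsigma_{P,Q}(g')$.

The two samples can be coupled to coincide with probability at least $1-n_{\mathrm S}t$. The two expected errors therefore sum to at least $(1-n_{\mathrm S}t)(1-t)\gamma$. Let $t\to0$. ∎

The next lemma says that a class with a small hidden gap must nearly contain certain majority votes.

**Lemma 4.** Let $a,b,c\in\mathcal H$ have pointwise majority $m$. If $P$ is finitely supported on $\{a\ne m\}$ and $Q$ is finitely supported on $\{b\ne c\}$, then
$$\min_{h\in\mathcal H}\,[P(h\ne m)+Q(h\ne m)]\le\Gamma .$$

*Proof.* On the support of $P$ we have $b=c=-a=m$. On the support of $Q$ we have $b\ne c$ and $a=m$. Taking $h=c$ shows that $\varsigma_{P,Q}(b)=1$. The guides $b$ and $-a$ agree $P$-almost surely, so $\varsigma_{P,Q}(-a)\ge1-\Gamma$. Now apply (1) with $g=-a$. ∎

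## S-disc Estimation from Data

Before turning to lower bounds, we give the estimator that matches them. It minimizes the objective of Zhang et al. (2019), source risk plus disparity discrepancy, over *mixtures* of guides. With $\pi$ ranging over finitely supported distributions on $\mathcal H$, define
$$V=\inf_\pi\sup_{h\in\mathcal H}\ \mathbb E_{g\sim\pi}\bigl[R_{\mathrm S}(g,f_{\mathrm S})+R_{\mathrm T}(h,g)-R_{\mathrm S}(h,g)\bigr]-\eta_{\mathrm S}.\tag{3}$$

> **Algorithm 1: S-disc estimation with a mixed guide**
>
> **Input:** labeled source data, unlabeled target data, class $\mathcal H$.
>
> 1. Compute $\widehat\eta=\min_{h}\widehat R_{\mathrm S}(h,f_{\mathrm S})$.
> 2. Compute $\widehat V$ from (3), using empirical risks and $\widehat\eta$.
> 3. Return the average of $\widehat V$ and $\min\{1,\,2\widehat V+4\widehat\eta\}$.

Step 2 is a zero-sum game in which a best response of either player is a cost-sensitive classification problem.

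**Theorem 5.** Every identifiable instance satisfies
$$0\le V\le\varsigma\le2V+4\eta_{\mathrm S},\qquad\lvert\widehat V-V\rvert\le4\widehat\varepsilon .$$
On $\mathcal I_\eta$, Algorithm 1 has expected error at most $\min\{1/4+\eta,\,1/2\}+8\varepsilon_n$.

The Appendix contains the proofs of this and all later theorems. On noise-free sources, Theorem 5 shows that $2\widehat V$ lies between $\varsigma$ and $2\varsigma$, up to an error of $8\widehat\varepsilon$.

## Theoretical Analysis

### Infinite Hypothesis Classes

Consider thresholds on the line and their negations. Let $P$ be the point mass at $0$, and let $Q$ be uniform on $\{-1,1\}$. A guide that labels the points $-1,0,1$ as $(+,+,+)$ has discrepancy $1/2$. A guide that labels them $(+,+,-)$ has discrepancy $1$. Hence $\Gamma\ge1/2$.

This example does not pass to a larger class, because additional hypotheses can raise the smaller discrepancy. Nevertheless, every infinite VC class has an example with the same gap.

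**Theorem 6.** If $\mathcal H$ is infinite, then for all sample sizes,
$$\frac14\le\mathcal E_0\le\frac14+8\varepsilon_n .$$
Moreover, let $1\le\alpha<2$ and $0\le\epsilon<(2-\alpha)/4$. At no sample size does any estimator satisfy $\varsigma-\epsilon\le\widehat\varsigma\le\alpha\varsigma+\epsilon$ with probability at least $2/3$ throughout $\mathcal I_0$.

### Arbitrary Hypothesis Classes

On a finite input space, such as binary feature vectors, every class is finite and Theorem 6 does not apply. The following result covers all classes. Its constants depend on neither the input space nor the VC dimension.

**Theorem 7.** Every class $\mathcal H$ satisfies $\Gamma\le\Delta\le34\Gamma$. Consequently, for every $\eta\ge0$ and all sample sizes,
$$\frac{\Delta}{68}\le\mathcal E_\eta\le\frac{\Delta}{2}+2\varepsilon_n .$$

The upper bound is attained by the empirical $\mathcal X$-disc minus $\Delta/2$. In limiting worst-case additive error, therefore, an estimator that discards the source labels is optimal up to a constant factor.

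The main step is a stability result. Lemma 4 approximates the majority of three hypotheses where they are not unanimous, and gives no control elsewhere. We show that this weak property forces $\mathcal H$ to approximate every product $abc$ on the whole space.

**Corollary 8.** Exactly one of the following holds.

1. We have $abc\in\mathcal H$ for all $a,b,c\in\mathcal H$. Then $\varsigma=\mathrm{disc}$ on every instance, and $\mathcal E_\eta\le2\varepsilon_n$.
2. For all sample sizes, $\mathcal E_0\ge1/(68v)$.

*Proof.* In the first case, the identity $\{a\ne b\}=\{abg\ne g\}$ gives $\varsigma(g)=\mathrm{disc}$ for every guide $g$.

Suppose instead that $\mathcal H$ is not closed under triple products. Let $S$ be a shattered set of size $v$, and let $x\notin S$. If the restriction of $\mathcal H$ to $S\cup\{x\}$ is closed, it is a proper affine subspace over $\mathbb F_2$ that projects onto all patterns on $S$. Then $h(x)$ is an affine function of $h|_S$. If this held for every $x$, the class itself would be closed.

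Hence there is a set $F$ of $v+1$ points on which some product $abg$ matches no hypothesis. By symmetry, $a\ne\pm b$ as functions on $F$. Let $P$ and $Q$ be uniform on $F\cap\{a=b\}$ and $F\cap\{a\ne b\}$, respectively. Then $\varsigma_{P,Q}(a)=1$, while (1) gives
$$1-\varsigma_{P,Q}(g)=\min_h\,(P+Q)(h\ne abg)\ge1/v .$$
Thus $\Delta\ge1/v$, and Theorem 7 applies. ∎

### Inconsistency for Linear Classifiers

The hard instances above depend on the sample size. One might still hope for convergence on each fixed instance, at an instance-dependent rate.

Let $\mathcal H_d$ consist of the $\pm1$ indicators of open and closed halfspaces through the origin in $\mathbb R^d$. We take $n_{\mathrm S}=n_{\mathrm T}=n$.

**Theorem 9.** Let $\mathcal H=\mathcal H_d$ with $d\ge3$, and let $\eta>0$. Then
$$\inf_{(\widehat\varsigma_n)}\ \sup_{\mathcal I_\eta}\ \limsup_{n\to\infty}\ \mathbb E\,\lvert\widehat\varsigma_n-\varsigma\rvert=\min\Bigl\{\frac14+\eta,\ \frac12\Bigr\}.$$
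The lower bound uses only instances in which the optimal normal direction is unique and its boundary has probability zero in both domains.

For $\eta\ge1/4$, no estimator does better under this criterion than the constant $1/2$. The construction uses the discontinuity of the risk. Its minimum is attained at one classifier, and is approached without being attained near another. No estimator can always determine which is which.

## Comparison with Existing Guarantees

Table 1 collects the results. The theorems above do not contradict Theorem 4 of Kuroki et al. They show that its access to $h_{\mathrm S}^*$ is essential.

**Table 1.** Limiting minimax error.

| Quantity | Setting | Error |
|---|---|---|
| $\mathcal X$-disc, or S-disc with $h_{\mathrm S}^*$ supplied | any class | $0$ (known) |
| S-disc from data | any class, any $\eta$ | between $\Delta/68$ and $\Delta/2$ |
| S-disc from data | any infinite class, $\eta=0$ | $1/4$ |
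| S-disc from data | $\mathcal H_d$, $d\ge3$, $\eta>0$ | $\min\{1/4+\eta,1/2\}$, even pointwise |

Further assumptions can restore convergence. The empirical discrepancy at a learned guide $\widehat h$ has error at most
$$R_{\mathrm S}(\widehat h,h_{\mathrm S}^*)+R_{\mathrm T}(\widehat h,h_{\mathrm S}^*)+2\widehat\varepsilon .$$
For empirical risk minimization, this vanishes uniformly if the source is noise-free and $dP_{\mathrm T}/dP_{\mathrm S}$ is bounded by a fixed constant. Generalization bounds stated directly in terms of a learned guide, such as those of Zhang et al. (2019), are also unaffected.

## Conclusion

Whatever S-disc can gain over $\mathcal X$-disc reappears, up to a constant factor, as estimation error that no sample size removes. For infinite classes with noise-free sources, and for linear classifiers with noisy sources, we found the exact error and an estimator attaining it.

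Two questions remain. The best constant in the lower bound of Theorem 7 lies between $1/68$ and $1/4$, since $\Delta=1$ for $\mathcal H_3$. Also, Theorem 9 does not address pointwise consistency at $\eta=0$.

## References

- Balogh, J., and Bollobás, B. 2005. Unavoidable traces of set systems. *Combinatorica*.
- Ben-David, S.; Blitzer, J.; Crammer, K.; and Pereira, F. 2007. Analysis of representations for domain adaptation. *NIPS*.
- Ben-David, S., and Urner, R. 2012. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*.
- Chandrasekaran, G.; Klivans, A.; Kontonis, V.; Stavropoulos, K.; and Vasilyan, A. 2024. Efficient discrepancy testing for learning with distribution shift. arXiv:2406.09373.
- Devroye, L. 1982. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE TPAMI*.
- Devroye, L., and Lugosi, G. 2001. *Combinatorial Methods in Density Estimation*. Springer.
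- Kuroki, S.; Charoenphakdee, N.; Bao, H.; Honda, J.; Sato, I.; and Sugiyama, M. 2019. Unsupervised domain adaptation based on source-guided discrepancy. *AAAI*. arXiv:1809.03839.
- Le Cam, L., and Schwartz, L. 1960. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*.
- Lee, J.; Charoenphakdee, N.; Kuroki, S.; and Sugiyama, M. 2019. Domain discrepancy measure for complex models in unsupervised domain adaptation. arXiv:1901.10654.
- Mansour, Y.; Mohri, M.; and Rostamizadeh, A. 2009. Domain adaptation: Learning bounds and algorithms. *COLT*.
- Simon, P. 2015. *A Guide to NIP Theories*. Cambridge University Press.
- Zhang, Y.; Liu, T.; Long, M.; and Jordan, M. 2019. Bridging theory and algorithm for domain adaptation. *ICML*.
- Zhang, Y.; Long, M.; Wang, J.; and Jordan, M. 2020. On localized discrepancy for domain adaptation. arXiv:2008.06242.

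# Appendix

## Proof of Theorem 5

For a mixture $\pi$, let
$$D=\sup_h\mathbb E_{g\sim\pi}[R_{\mathrm T}(h,g)-R_{\mathrm S}(h,g)],\qquad \rho=\mathbb E_{g\sim\pi}R_{\mathrm S}(g,h_{\mathrm S}^*).$$
Symmetry gives $D\ge0$, so $V\ge0$. The point mass at $h_{\mathrm S}^*$ gives $V\le\varsigma$.

For any $\pi$ and $h$, the triangle inequality yields
$$\begin{aligned}
R_{\mathrm T}(h,h_{\mathrm S}^*)&\le\mathbb E_\pi R_{\mathrm T}(h,g)+\mathbb E_\pi R_{\mathrm T}(h_{\mathrm S}^*,g)\\
&\le\mathbb E_\pi R_{\mathrm S}(h,g)+\rho+2D\\
&\le R_{\mathrm S}(h,h_{\mathrm S}^*)+2\rho+2D .
\end{aligned}$$
Since $\rho\le\mathbb E_\pi R_{\mathrm S}(g,f_{\mathrm S})+\eta_{\mathrm S}$, we obtain
$$\varsigma\le2\bigl(D+\mathbb E_\pi R_{\mathrm S}(g,f_{\mathrm S})-\eta_{\mathrm S}\bigr)+4\eta_{\mathrm S}.$$
Taking the infimum over $\pi$ gives $\varsigma\le2V+4\eta_{\mathrm S}$.

Each of the four terms in (3) is estimated within $\widehat\varepsilon$, so $\lvert\widehat V-V\rvert\le4\widehat\varepsilon$. The interval $[V,\min\{1,2V+4\eta_{\mathrm S}\}]$ contains $\varsigma$ and has length
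$$\min\{1-V,\ V+4\eta_{\mathrm S}\}\le\min\{1,\ 1/2+2\eta_{\mathrm S}\}.$$
The output of Algorithm 1 is within $8\widehat\varepsilon$ of its midpoint. Now use (2). ∎

## Proof of Theorem 6

The upper bound is Theorem 5. For the lower bound we show that $\Gamma\ge1/2$.

**Step 1: a homogeneous set of points.** Start from $\mathcal H^{0}=\mathcal H$. Given an infinite class $\mathcal H^{i-1}$, choose a point $x_i$ on which its members disagree. Choose $y_i$ so that
$$\mathcal H^{i}=\{h\in\mathcal H^{i-1}:h(x_i)=y_i\}$$
is infinite, and choose $h_i\in\mathcal H^{i-1}\setminus\mathcal H^{i}$. The points $x_i$ are distinct.

Encode a hypothesis $h$ by the binary sequence whose $i$th digit is $1$ exactly when $h(x_i)\ne y_i$. This encoding commutes with majority, and the code of $h_i$ begins with $0^{i-1}1$.

Ramsey's theorem states that every finite coloring of the $\ell$-subsets of an infinite set is constant on the $\ell$-subsets of some infinite subset. Applying it to pairs, we pass to a subsequence on which the $j$th digit of $h_i$ is the same for all $j>i$. Applying it repeatedly, we obtain infinite index sets $I_1\supseteq I_2\supseteq\cdots$ such that $\mathcal H$ induces the same set $L_\ell$ of words on every $\ell$-subset of $I_\ell$, read in increasing order.

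The language $L=\bigcup_\ell L_\ell$ has these properties:

- It is closed under deleting letters, because the index sets are nested.
- It is closed under complementing a word, by symmetry.
- It omits some word of length $v+1$.
- It contains all words $0^i1^j$, or it contains all words $0^i10^j$.

Each $L_\ell$ is the full restriction of $\mathcal H$ to some $\ell$ points, so Lemma 4 applies to words.

Let $A(r,N)=0^N1^N0^N\cdots$ have $r$ runs. Let $r$ be the largest integer such that $A(r,N)\in L$ for all $N$. We have $1\le r<2(v+1)$, since $(01)^{v+1}$ contains every word of length $v+1$ as a subsequence. Fix $K$ with $A(r+1,K)\notin L$.

**Step 2: the case $r\ge2$.** Put $k=r-1$. Then $L$ contains every word with at most $k$ changes of letter.

Take $N\ge K$ and $m=A(3k,N)$, and call its runs blocks. Obtain $a,b,c$ from $m$ by complementing the blocks with index congruent to $1,2,0$ modulo $3$, respectively. Such a word changes letter between two consecutive blocks only if neither was complemented. It therefore has at most $k$ changes, so $a,b,c\in L$. Their majority is $m$.

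Let $P$ be uniform on the blocks congruent to $1$, and let $Q$ be uniform on the other blocks. Every block has $(P+Q)$-mass at least $1/(2k)$.

Given $h\in L_{3kN}$, call a block *missed* if $h$ agrees with $m$ at fewer than $K$ of its positions. Deleting one block reduces the number of runs by at most two. If at most $k-1$ blocks were missed, deleting them would leave at least $3k-2(k-1)=r+1$ runs. Then $h$ would contain $A(r+1,K)$ or its complement, which is impossible.

At least $k$ blocks are therefore missed, and
$$P(h\ne m)+Q(h\ne m)\ge\tfrac12(1-K/N).$$

**Step 3: the case $r=1$.** Now $0^K1^K\notin L$, so $L$ contains all words $0^i10^j$. Let $k$ be the largest integer such that $0^N1^k0^N\in L$ for all $N$. Then $1\le k<K$. Fix $K'$ with $0^{K'}1^{k+1}0^{K'}\notin L$.

The words
$$a=1^{2N+2k},\qquad b=0^{N+k}1^k0^N,\qquad c=0^N1^k0^{N+k}$$
belong to $L$ and have majority $m=0^N1^{2k}0^N$. Let $Q$ be uniform on the middle $2k$ positions, and let $P$ be uniform on the rest.

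Take $h\in L_{2N+2k}$. If it has at most $k$ ones in the middle, then $Q(h\ne m)\ge1/2$. Otherwise one of its outer blocks has fewer than $K'$ zeros, so $P(h\ne m)\ge\frac12(1-K'/N)$.

**Step 4: conclusion.** In both cases, Lemma 4 with $N\to\infty$ gives $\Gamma\ge1/2$. Lemma 3 then gives $\mathcal E_0\ge1/4$.

More precisely, the two guides in the proof of Lemma 4 have discrepancies $1$ and at most $1/2+o(1)$. The proof of Lemma 3 turns them into instances whose sample laws are arbitrarily close in total variation and whose S-discs are $1-o(1)$ and at most $1/2+o(1)$. Since $\alpha/2+\epsilon<1-\epsilon$, the acceptable outputs for these two instances are eventually disjoint. They cannot both have probability at least $2/3$. ∎

## Proof of Theorem 7

**Lemma 10.** For every finitely supported distribution $\lambda$ and all $a,b,c\in\mathcal H$, some $h\in\mathcal H$ satisfies $\lambda(h\ne abc)\le17\Gamma$.

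*Proof.* Restrict all functions to the support of $\lambda$.

For any $p,q,r\in\mathcal H$, there is a hypothesis $M(p,q,r)$ that equals their majority $m$ at all non-unanimous points outside an *exceptional set* of mass at most $\Gamma$. Indeed, the non-unanimous points form the disjoint union of $\{p\ne m\}$ and $\{q\ne r\}$. If the first set is empty, take $p$. If the second is empty, take $q$. Otherwise apply Lemma 4 to $\lambda$ conditioned on each of the two sets.

Let $u=-\mathrm{maj}(a,b,c)$, and choose $h_0\in\mathcal H$ minimizing $\lambda(h_0\ne u)$. Let $G=\{h_0=u\}$, and let $O$ be its complement. Write $\lambda_G$ and $\lambda_O$ for the unnormalized restrictions of $\lambda$. Minimality of $h_0$ says that
$$\lambda_O(h\ne h_0)\le\lambda_G(h\ne h_0)\qquad\text{for all }h\in\mathcal H.\tag{4}$$

**Step 1: values on $G$ nearly determine a hypothesis.** We claim that, for all $p,q\in\mathcal H$,
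$$\lambda_O(p\ne q)\le2\lambda_G(p\ne q)+2\Gamma.\tag{5}$$
Let $h=M(h_0,p,-q)$, with exceptional set $E$, and let $A=\{p=-h_0,\ q=h_0\}$. Outside $E$, we have $h=h_0$ wherever $p=q$, and $h=-h_0$ on $A$. By (4),
$$\lambda_O(A)-\lambda_O(E)\le\lambda_O(h\ne h_0)\le\lambda_G(h\ne h_0)\le\lambda_G(p\ne q)+\lambda_G(E).$$
Thus $\lambda_O(A)\le\lambda_G(p\ne q)+\Gamma$. Exchanging $p$ and $q$ and adding proves (5).

**Step 2: control at unanimous points.** Let $p,q,r\in\mathcal H$, $U=\{p=q=r\}$ and $s=-M(p,q,r)$. We claim that
$$\lambda_G(s\ne pqr)\le\lambda_G(U)+\Gamma,\qquad\lambda(s\ne pqr)\le3\lambda_G(U)+7\Gamma.\tag{6}$$

Let $E_1$ be the exceptional set of $M(p,q,r)$. Outside $U$, the product $pqr$ is the negative of the majority. Hence
$$\{s\ne pqr\}\subseteq B\cup E_1,\qquad\text{where } B=U\cap\{s\ne pqr\}.$$
This gives the first inequality.

For the second, let $p'=-M(q,r,s)$, with exceptional set $E_2$. Outside $U\cup E_1$ we have $p+q+r+s=0$, so $(q,r,s)$ is non-unanimous with majority $-p$. Thus $p'=p$ outside $U\cup E_1\cup E_2$. On $B$ we have $(q,r,s)=(p,p,-p)$, so $p'=-p$ on $B\setminus E_2$. By (5),
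$$\begin{aligned}
\lambda_O(B)&\le\lambda_O(p'\ne p)+\lambda_O(E_2)\\
&\le2\lambda_G(U)+2\lambda_G(E_1)+2\lambda_G(E_2)+2\Gamma+\lambda_O(E_2)\\
&\le2\lambda_G(U)+6\Gamma .
\end{aligned}$$
Adding $\lambda_G(B)\le\lambda_G(U)$ and $\lambda(E_1)\le\Gamma$ proves (6).

**Step 3: two applications.** On $G$, we have $h_0=-a$ wherever $a=b$. The triple $(h_0,a,b)$ is therefore nowhere unanimous on $G$. By (6), some $s\in\mathcal H$ satisfies
$$\lambda_G(s\ne h_0ab)\le\Gamma,\qquad\lambda(s\ne h_0ab)\le7\Gamma .$$

Next consider the triple $(h_0,c,-s)$ at a point of $G$ where $s=h_0ab$. If $a=b$, then $-s=-h_0$. If $a\ne b$, then $c=-h_0$. In neither case is the triple unanimous, so its unanimous set has $\lambda_G$-mass at most $\Gamma$.

By (6), some $s'\in\mathcal H$ satisfies $\lambda(s'\ne-h_0cs)\le10\Gamma$. Outside a set of mass at most $17\Gamma$, we then have $-s'=h_0c\cdot h_0ab=abc$. ∎

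*Proof of Theorem 7.* Clearly $\Gamma\le\Delta$. Given finitely supported $P,Q$ and $a,g',g\in\mathcal H$, apply Lemma 10 to the product $ag'g$ with $\lambda=(P+Q)/2$. For the resulting $h$, the sets $\{h\ne g\}$ and $\{a\ne g'\}$ differ by $(P+Q)$-mass at most $34\Gamma$. Taking the supremum over $a$ gives
$$\varsigma_{P,Q}(g')\le\varsigma_{P,Q}(g)+34\Gamma .$$
Hence $\Delta\le34\Gamma$, and Lemma 3 gives $\mathcal E_\eta\ge\mathcal E_0\ge\Delta/68$.

For the upper bound, $\varsigma\in[\mathrm{disc}-\Delta,\mathrm{disc}]$, and the empirical $\mathcal X$-disc is within $2\widehat\varepsilon$ of $\mathrm{disc}$. ∎

## Proof of Theorem 9

The upper bound is Theorem 5. For the lower bound we may assume $\eta\le1/4$, since $\mathcal I_\eta$ grows with $\eta$. Fix $0<t<\eta$ and an integer $N\ge6$, and put $\eta_0=\eta-t$.

We may use random source labels. To make them deterministic, rescale each positive example to norm $1$ and each negative example to norm $2$. This changes no risk or discrepancy for $\mathcal H_d$, and it does not increase total variation distances.

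**Step 1: two tied guides.** Identify $(x_1,x_2)$ with $(x_1,x_2,1,0,\dots,0)$. Define:

- $P'$, the point mass at $(1,1)$;
- $Q'$, uniform on $(3,-1)$ and $(-1,3)$;
- $P''$, uniform on the points $(5^i,5^j)$ and $(-5^i,-5^j)$ for $1\le i,j\le N$;
- $Q''$, uniform on the points $(5^i,-5^j)$ and $(-5^i,5^j)$ for $1\le i,j\le N$.

Set
$$P=(1-4\eta_0)P'+4\eta_0P'',\qquad Q=(1-4\eta_0)Q'+4\eta_0Q''.$$
Let $g_0=\mathrm{sign}(x_3)$, $g_1=\mathrm{sign}(x_1)$ and $\varsigma_i=\varsigma_{P,Q}(g_i)$. The hypothesis $\mathrm{sign}(x_2)$ shows that $\varsigma_1=1$.

The guide $g_0$ is constant on the support. To bound $\varsigma_0$, consider a set $A$ defined by $\alpha_1x_1+\alpha_2x_2+\alpha_3>0$ or $\ge0$. The atom of $P'$ is the midpoint of the atoms of $Q'$, so $\lvert Q'(A)-P'(A)\rvert\le1/2$.

For $P''$ and $Q''$, we may assume that the coefficients are not all zero. The contributions of the four points $(\pm5^i,\pm5^j)$ cancel whenever one of $\lvert\alpha_1\rvert5^i$, $\lvert\alpha_2\rvert5^j$, $\lvert\alpha_3\rvert$ exceeds the sum of the other two. Otherwise the two largest are positive and within a factor of $2$. This happens for at most $3N$ pairs $(i,j)$, each of which contributes at most $1/N^2$. Thus $\lvert Q''(A)-P''(A)\rvert\le3/N$. In particular, the pair $P'',Q''$ shows that $\Delta=1$.

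Combining the two bounds gives
$$\gamma:=\frac{\varsigma_1-\varsigma_0}{2}\ge\frac14+\eta_0-\frac{3}{2N}.\tag{7}$$

The guides disagree on $P$-mass $2\eta_0$. Label those points by fair coins and all other points by $+1$. Under the resulting law $\mu$, every classifier has risk at least $\eta_0$, and both guides attain this value.

Now change coordinates linearly so that $g_i$ has normal $(1,i,0,\dots,0)$. No point in the support of $P+Q$ lies on either boundary. We can therefore choose $0<\kappa<1/4$ such that every normal $(1,s,0,\dots,0)$ with $\lvert s-i\rvert\le\kappa$ classifies this support as $g_i$ does, with no point on its boundary.

**Step 2: functions with a single zero.** Let $\theta(r)$ equal $1$, $1/2$ or $0$ according as $r<0$, $r=0$ or $r>0$.

Let $\tau=(\tau_1,\tau_2,\dots)$ be a nonempty finite or infinite sequence of positive numbers with sum $\bar s\le\kappa$ and partial sums $s_j$. If it has length $k$, set $\tau_{k+1}=0$. With $j$ ranging over the indices of the sequence, define
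$$\begin{aligned}
\phi_\tau(s)&=\min\Bigl\{1,\ \lvert s-\bar s\rvert,\ \lvert s-1\rvert,\ \inf_j\bigl(\lvert s-1-\tau_j\rvert+\tau_{j+1}\bigr)\Bigr\},\\
\psi_\tau(s)&=\phi_\tau(s)+\sum_j\tau_j\,\theta(s-s_j)+\bigl[\theta(s-1)-\theta(s-\tfrac12)\bigr].
\end{aligned}$$

All three summands are nonnegative. The zeros of $\phi_\tau$ are $\bar s$, $1$ and, if $\tau$ has length $k$, the point $1+\tau_k$. The bracket is positive at $1$. The middle sum is positive at $\bar s$ exactly when $\tau$ is finite. Hence $\psi_\tau$ has exactly one zero:
$$s_\tau^*=\begin{cases}1+\tau_k&\text{if $\tau$ has length $k$},\\ \bar s&\text{if $\tau$ is infinite}.\end{cases}\tag{8}$$

The function $\phi_\tau$ is 1-Lipschitz and constant outside $[-1,3]$, so the total variation $\mathrm{Var}(\psi_\tau)$ is at most $7$. Also, $\psi_\tau$ is *normalized*: each value is the average of the two one-sided limits. Being nonnegative, it is therefore continuous at its zero.

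Suppose a term $\xi$ is appended to a sequence of length $k$. This changes $\phi_\tau$ uniformly by at most $\xi$, because the new entry $\lvert s-1-\xi\rvert$ is within $\xi$ of $\lvert s-1\rvert$. The difference is continuous and piecewise linear, with a number of pieces bounded in terms of $k$. The new jump has size $\xi$. It follows that
$$\mathrm{Var}\bigl(\psi_{(\tau_1,\dots,\tau_k,\xi)}-\psi_{(\tau_1,\dots,\tau_k)}\bigr)\to0\qquad\text{as }\xi\to0.\tag{9}$$

For an infinite sequence $\tau$ with prefixes $\tau^{(k)}$, the functions $\psi_{\tau^{(k)}}$ converge uniformly to $\psi_\tau$. Lower semicontinuity of the variation gives
$$\mathrm{Var}(\psi_\tau-\psi_{\tau^{(k)}})\le\sum_{j\ge k}\mathrm{Var}(\psi_{\tau^{(j+1)}}-\psi_{\tau^{(j)}}).\tag{10}$$

**Step 3: realizing these functions as risks.** Let $\chi$ be a normalized function of bounded variation, with Jordan decomposition $d\chi=\sigma^+-\sigma^-$. Then
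$$\chi(s)=\text{const}+\int\theta(b-s)\,d\sigma^+(b)+\int\theta(s-b)\,d\sigma^-(b).$$
Let $e_1,\dots,e_d$ be the standard basis. Push $\sigma^+$ forward by $b\mapsto be_1-e_i$ and $\sigma^-$ by $b\mapsto e_i-be_1$, and call the sum $\nu[\chi,i]$. This measure has mass $\mathrm{Var}(\chi)$, and
$$\int\theta(w\cdot z)\,d\nu[\chi,i](z)=\chi(w_i)+\text{const}\qquad\text{whenever }w_1=1 .$$

The measure
$$\nu[\psi_\tau,2]+\sum_{i=3}^d\nu[\min\{1,\lvert\cdot\rvert\},i]$$
has mass at most $2d+3\le3d$. Add an atom at $e_1$ to bring its mass to $10d$, and call the result $\nu_\tau$.

Let $\mu_\tau'$ be the law of the labeled example $(yz,y)$, where $z\sim\nu_\tau/(10d)$ and $y$ is an independent fair sign. Under this law, an open or closed halfspace with normal $w$ has risk
$$\frac1{10d}\int\theta(w\cdot z)\,d\nu_\tau(z).$$
The integral is at least $7d/2$ when $w_1\le0$, and at most $3d$ when $w_1>0$. For $w_1=1$ it equals
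$$\text{const}+\psi_\tau(w_2)+\sum_{i\ge3}\min\{1,\lvert w_i\rvert\}.$$
Its unique minimizing direction is therefore $w_\tau^*=(1,s_\tau^*,0,\dots,0)$. The boundary of this halfspace is $\nu_\tau$-null, because none of the functions used has a jump at its zero.

Let $I_\tau$ be the instance with source law $\mu_\tau=(1-t)\mu+t\mu_\tau'$ and target $Q$. By (8) and the choice of $\kappa$, the direction $w_\tau^*$ also minimizes the risk under $\mu$. It is thus the unique optimal direction for $\mu_\tau$. Its risk is at most $\eta_0+t=\eta$, and its boundary is null in both domains. Hence $I_\tau\in\mathcal I_\eta$.

The source marginal is within $t$ of $P$ in total variation. By (8),
$$\lvert\varsigma(I_\tau)-\varsigma_1\rvert\le t\quad\text{for finite }\tau,\qquad\lvert\varsigma(I_\tau)-\varsigma_0\rvert\le t\quad\text{for infinite }\tau,\tag{11}$$
where $\varsigma(I_\tau)$ is the S-disc of $I_\tau$.

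When $\tau$ is replaced by $\tau'$, the measure $\nu[\psi_\tau,2]$ and the atom at $e_1$ each change by at most $\mathrm{Var}(\psi_\tau-\psi_{\tau'})$ in norm. Therefore
$$d_{\mathrm{TV}}(\mu_\tau,\mu_{\tau'})\le\mathrm{Var}(\psi_\tau-\psi_{\tau'}).\tag{12}$$

**Step 4: diagonalization.** Fix estimators $\widehat\varsigma_n$, which we may clip to $[0,1]$. If the limit superior of their expected error is at least $\gamma$ on $I_\tau$ for some finite $\tau$, we use that instance.

Otherwise we construct an infinite sequence, starting from $\tau_1=\kappa/2$ and $n_0=0$. Given $\tau^{(k)}$, use (11) to choose $n_k>n_{k-1}$ with
$$\mathbb E_{I_{\tau^{(k)}}}\lvert\widehat\varsigma_{n_k}-\varsigma_1\rvert\le\gamma+t .$$
Then use (9) to choose $0<\tau_{k+1}\le2^{-k-1}\kappa$ with
$$\mathrm{Var}(\psi_{\tau^{(k+1)}}-\psi_{\tau^{(k)}})\le2^{-k}/n_k .$$

Let $\tau$ be the resulting sequence. By (10) and (12), the laws of samples of size $n_k$ from $I_\tau$ and $I_{\tau^{(k)}}$ are within $2^{1-k}$ in total variation. Thus
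$$\mathbb E_{I_\tau}\lvert\widehat\varsigma_{n_k}-\varsigma_1\rvert\le\gamma+t+2^{1-k}.$$
Since $\tau$ is infinite, (11) gives $\varsigma_1-\varsigma(I_\tau)\ge2\gamma-t$. Hence
$$\limsup_{n\to\infty}\mathbb E_{I_\tau}\lvert\widehat\varsigma_n-\varsigma(I_\tau)\rvert\ge\gamma-2t .$$

In either case, (7) shows that some fixed instance in $\mathcal I_\eta$ has limiting error at least $1/4+\eta-3t-3/(2N)$. Letting $t\to0$ and $N\to\infty$ completes the proof. ∎
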